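# The Worst-Case Cost of Contaminated Shards in Distributed Training of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier is to be trained on $M$ shards of data in the unit ball. At most $f$ shards are contaminated, and the rest are jointly separable with margin $\gamma$. Komiyama, Oiwa, and Nakagawa proposed to counter contamination through the weights of iterative parameter mixture (IPM). We show how far this approach, or any other, can go in the worst case. The goal is a single linear classifier that is error-free on all but $g$ shards. For fixed $\eta>0$ and $(1+\eta)f\le g\le(1-\eta)M$, the number of perceptron epochs that an unrestricted master needs is

$$\Big(1+\min\Big\{\frac Mg,\ \frac{f}{g^2\gamma^2}\Big\}\Big)^{\Theta(f)},$$

up to factors polynomial in $M$ and $1/\gamma$. The lower bound is unconditional, needs only one flipped label per contaminated shard, and also applies to the bits sent in any protocol. For IPM with the perceptron and any deterministic weight rule, it extends to classification accuracy. The upper bound comes from minimizing a penalized KL divergence over the possible sets of contaminated shards. Its master is more general than that of IPM and is not computationally efficient.

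## 1 Introduction

Separable data makes distributed training of a linear classifier cheap. In iterative parameter mixture (IPM) [15,16], workers run an online learner on their shards, and a master takes a weighted average of the results. With the perceptron and suitable weights, data in the unit ball with margin $\gamma$ is classified perfectly within $1+\gamma^{-2}$ epochs, however large the shards are.

Komiyama et al. [12] asked what happens when some shards are wrongly labelled. They observed that the weights of IPM are free parameters, and proved a mistake bound in which the loss of each shard is multiplied by its weight. Their Beta-IPM rule aims to make the weights of contaminated shards small. A master who is told which shards are contaminated can give them weight zero and recover the clean guarantee. It is natural to ask how close an uninformed master can come.

We answer this for worst-case data. Suppose that at most $f$ of $M$ shards are contaminated, and that the output may err on at most $g$ shards. Define

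$$\lambda=\min\Big\{\frac Mg,\ \frac f{g^2\gamma^2}\Big\},\qquad \Lambda=f\ln(1+\lambda).\tag{1}$$

When $g/f$ and $M/g$ are bounded away from one, the required number of epochs is $e^{\Theta(\Lambda)}$, up to factors polynomial in $M$ and $1/\gamma$. The lower bound covers every rule for the weights. For the upper bound, we allow the master to revise the weights of past updates and to compute without limit.

Two consequences concern IPM directly. First, let 1% of the shards be contaminated, with $M$ and $1/\gamma$ large. For any deterministic weight rule, including Beta-IPM, and any prescribed number of perceptron epochs up to $\gamma^7\exp(c\min\{M,\gamma^{-2}\})$, some instance leaves the final accuracy on the clean shards below 3%. Second, consider instances with one flipped label per contaminated shard. Equal weights already achieve $g=5f/\gamma$ on them. In the parameter range of Corollary 4(ii), polynomially many epochs can improve this guarantee by a factor of order $\sqrt{\ln(1/\gamma)}$, and by no more.

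## 2 Related Work

### 2.1 Distributed Training with Separable Data

McDonald et al. [16] proved the mistake bound of IPM with the perceptron. Jain et al. [9] extended the analysis to stale updates and noisy links. Balcan et al. [1] and Daumé III et al. [4] studied the communication cost of learning from data split among parties.

Kane et al. [10] characterized the classes that can be learned properly, that is, with an output from the class itself, using little communication on noise-free data. Halfspaces are among them. They also derived lower bounds from set disjointness, for proper learning of another class and for agnostic learning of singletons. We reduce from the same problem, but a margin and a large ratio $g/f$ call for a different construction.

### 2.2 Training with Mislabelled Data

The closest result on communication is by Filmus et al. [7]. Their improper protocol has a cost linear in the number of mislabelled points, and they show that linear dependence is necessary. Our instances have at most $f$ mislabelled points. Yet for small $\gamma$ and constant $g/f$, producing a linear classifier costs exponentially many bits in $f$.

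The closest result on margins is by Diakonikolas et al. [5], who study running time on one machine. They learn a halfspace properly, within a factor $\alpha$ of the best margin error, in time exponential in $\tilde O(1/(\alpha\gamma)^2)$. For constant $\alpha$ they give a nearly matching lower bound under the Exponential Time Hypothesis. The same quantity appears in (1), since $\Lambda\le 1/(\alpha\gamma)^2$ with $\alpha=g/f$. Long and Servedio [14] achieved a factor of order $1/(\gamma\sqrt{\ln(1/\gamma)})$ in polynomial time. Our bounds concern whole shards and communication, use no complexity assumption, and also match when $\alpha$ grows.

Qiao [18] studies the sample cost of untrusted participants when each participant may receive a different classifier. Work on Byzantine optimization, such as [11], proves error floors caused by heterogeneous data. In our setting the goal is always attainable, and the question is its cost.

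## 3 Problem Setup

We write a labelled point $(\mathbf x,y)$ as the *example* $\mathbf z=y\mathbf x$ and assume $\|\mathbf z\|\le1$. A vector $\mathbf w$ *errs* on $\mathbf z$ if $\mathbf w\cdot\mathbf z\le0$. A shard is a finite sequence of examples, and $\mathbf w$ *fits* it if it errs on none of them.

Let $1\le f\le g\le M$ be integers and $0<\gamma\le1$. An *$(f,\gamma)$-instance* consists of $M$ shards, at most $f$ of which are called contaminated. Some unit vector $\mathbf u$ satisfies $\mathbf u\cdot\mathbf z\ge\gamma$ on all the other shards, which are called clean. In a *one-flip* instance, each contaminated shard has one example with $\mathbf u\cdot\mathbf z\le-\gamma$, and its other examples satisfy $\mathbf u\cdot\mathbf z\ge\gamma$.

The *task* is to output a vector that fits at least $M-g$ shards. The vector $\mathbf u$ is always a solution. The master knows $M,f,g,\gamma$, but not which shards are contaminated. All workers follow the protocol.

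### 3.1 IPM and More General Protocols

In a *perceptron protocol*, the master broadcasts one vector $\mathbf w$ per epoch. Worker $i$ starts from $\mathbf w$, scans its shard once, and adds each example on which its current vector errs. It reports the total update $\Delta_i$ and the number of mistakes $k_i$. Thus $k_i=0$ exactly when $\mathbf w$ fits shard $i$. The master may compute its broadcasts and its output in any way, with exact real arithmetic.

*IPM-perceptron* is the special case

$$\mathbf w^{(\mathrm{avg},0)}=\mathbf 0,\qquad \mathbf w^{(\mathrm{avg},n)}=\mathbf w^{(\mathrm{avg},n-1)}+\sum_i\alpha_{i,n}\Delta_{i,n}.$$

Here a *weight rule* chooses $\alpha_{i,n}\ge0$ with $\sum_i\alpha_{i,n}=1$ from the reports received so far. KL-IPM (equal weights) and Beta-IPM [12] are deterministic weight rules.

In a *general protocol*, workers may compute and send anything. We count only the bits that they send to the master. Messages from the master and shared randomness are free. Costs are worst-case, and a randomized protocol must succeed with probability at least $2/3$ on every instance.

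## 4 Divergence Minimization over Suspected Sets

This section describes the perceptron protocol that attains our upper bound. Section 4.1 defines a pool of candidate classifiers, and Section 4.2 explains how they are mixed.

### 4.1 Candidates and Budgets

When worker $i$ reports $k_i>0$, the master stores $\mathbf x_i=\Delta_i/k_i$. For each $B\subseteq[M]$ of size $f$, let $\mathbf w_B$ be the shortest vector with $\mathbf w_B\cdot\mathbf x\ge1$ for every stored $\mathbf x$ that came from a shard outside $B$. We call $B$ *alive* if this vector exists and $\|\mathbf w_B\|\le1/\gamma$. The *budget* of an alive set is

$$\phi_B=1+\gamma^{-2}-\|\mathbf w_B\|^2,$$

and the other sets have budget zero. Let $\pi$ be the distribution proportional to the budgets.

### 4.2 Choice of the Mixture

A mistake of the $\pi$-average of the candidates may teach the master nothing. It can be caused entirely by candidates that already suspect the reporting shard. We therefore use a nearby distribution $\nu$, chosen so that for most shards the candidates suspecting that shard have little effect on the average.

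Assume $g>f$. Write $p_i(\nu)=\nu\{B:i\in B\}$, and put

$$\kappa=\frac{g-f}{g+f},\qquad \tau=1-\kappa,\qquad \theta=\frac{\kappa\gamma^2(g-f)}{128}.$$

Let $\psi$ be the concave function with $\psi(0)=0$ and

$$\psi'(p)=\frac2\kappa\max\Big\{0,\ \ln\frac{\tau+\theta}{p+\theta}\Big\}.$$

If $\lambda<M/g$, the master chooses

$$\nu\in\arg\min_{\nu'}\Big\{D_{KL}(\nu'\|\pi)+\sum_{i=1}^M\psi(p_i(\nu'))\Big\}.\tag{2}$$

If $\lambda=M/g$, it chooses a set $T$ of $g$ shards maximizing $\pi\{B\subseteq T\}$, and lets $\nu$ be $\pi$ conditioned on $B\subseteq T$.

**Algorithm 1.** Mixture over suspected sets

1. Compute $\mathbf w_B$, $\pi$ and $\nu$ from the stored vectors (initially none).
2. Let $\bar{\mathbf w}=\mathbb E_\nu[\mathbf w_B]$, and broadcast $4\bar{\mathbf w}$.
3. If at most $g$ workers report $k_i>0$, output $\bar{\mathbf w}$.
4. Otherwise store $\Delta_i/k_i$ for each such worker, and return to step 1.

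Keeping a weighted pool of hypotheses goes back to weighted majority [13]. Spending entropy to weaken correlations is the idea behind correlation rounding [3] and the measure decompositions of Eldan [6]. The penalty in (2) adapts that idea to sparse random sets.

## 5 Epoch / Communication Bounds

Section 5.1 states the lower bounds and Section 5.2 the upper bound. Section 5.3 compares them with the guarantee in [12]. We fix $\eta\in(0,1/2]$. The positive constants $c$ and $C$, and those hidden in $O(\cdot)$ in the lower bounds, depend only on $\eta$. The proofs are in the appendix.

### 5.1 Lower Bounds

**Theorem 1.** (Lower bound for arbitrary protocols) *Let $f\le g\le(1-\eta)M$ and $\Lambda\ge C$. There is a family of one-flip $(f,\gamma)$-instances of dimension $O(\gamma^{-3})$ on which*

*(a) every general protocol for the task needs at least $e^{c\Lambda}$ bits, and*

*(b) every perceptron protocol for the task needs at least $\gamma^7e^{c\Lambda}$ epochs.*

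*If $g\le(1-\eta)\lfloor M/2\rfloor$, the same bounds hold for a family in which every label of a contaminated shard is reversed.*

In the construction, a shard contains a probe example whose label may be flipped. The possible sets of flipped probes form an exponentially large code, and each worker holds private examples that rule out some of the codewords. Further examples, common to all shards, prevent a classifier from hedging among the codewords. Training then amounts to deciding whether some codeword has been ruled out by nobody. In the reversed-label family, the probes form shards of their own.

The task asks for error-free shards, so a failure might involve only a few examples. For IPM-perceptron it can involve almost all of them.

**Theorem 2.** (Accuracy of IPM-perceptron with arbitrary weights) *Let $f\le g\le(1-\eta)M$ and $\Lambda\ge C$. For every deterministic weight rule and every integer $1\le N\le\gamma^7e^{c\Lambda}$, there is an $(f,\gamma)$-instance with shards of equal size such that $\mathbf w^{(\mathrm{avg},N)}$ errs on at least 99% of the examples in each of more than $g-f$ clean shards.*

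Taking $f=M/100$ and $g=99M/100$ gives the accuracy of less than 3% mentioned in the introduction.

### 5.2 Upper Bound

**Theorem 3.** (Epoch bound of Algorithm 1) *Let $f<g\le M$. On every $(f,\gamma)$-instance, Algorithm 1 solves the task within*

$$1+\frac{8}{\kappa\gamma^2}\,e^{512\Lambda/\kappa^3}\,\ln\frac{2M^f}{\gamma^2}$$

*epochs.*

This bound does not depend on the dimension or the shard sizes. If $g\ge(1+\eta)f$, then $\kappa\ge\eta/3$, so its exponent matches Theorem 1(b) up to a constant factor. Appendix A.2 also gives a version with $O(Md\ln(2d/\gamma))$ bits per epoch in dimension $d$, which matches Theorem 1(a) in the same sense.

### 5.3 Limits of Weight Determination

**Corollary 4.** (Two regimes)

*(i) Fix the ratios $0<f/M<g/M<1$. The optimal number of epochs of a perceptron protocol is $\exp(\Theta(\min\{M,\gamma^{-2}\}))$, up to factors polynomial in $M$ and $1/\gamma$.*

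*(ii) Let $\gamma\to0$ with $\ln(1/\gamma)\le f\le g\le M$ and $f/\gamma\le M\le\gamma^{-O(1)}$. A perceptron protocol can solve the task in $\gamma^{-O(1)}$ epochs if and only if*

$$g=\Omega\Big(\frac{f}{\gamma\sqrt{\ln(1/\gamma)}}\Big).$$

*The threshold is the same for one-flip instances.*

Theorem 2 of [12] states that IPM-perceptron satisfies

$$\sum_{n,i}\alpha_{i,n}k_{i,n}\le\frac1{\gamma^2}+\frac2\gamma\sum_{n,i}\alpha_{i,n}\Xi_i,$$

where $\Xi_i$ is the sum of $\max\{0,\gamma-\mathbf u\cdot\mathbf z\}$ over shard $i$. On a one-flip instance, $\Xi_i\le1+\gamma$ for contaminated shards and $\Xi_i=0$ for clean ones. With equal weights, one of the first $\lceil M/(f\gamma^2)\rceil$ epochs therefore has at most $f(3+2/\gamma)\le5f/\gamma$ mistakes. The vector broadcast in that epoch solves the task for $g\ge5f/\gamma$. In the range of Corollary 4(ii), no weight rule running for polynomially many epochs improves this by more than a factor $O(\sqrt{\ln(1/\gamma)})$.

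The cost comes from insisting on a single parameter vector. The following routine application of weighted majority [13] shows that mixing predictions is much cheaper.

**Proposition 5.** (Voting instead of mixing) *On every $(f,\gamma)$-instance, a weighted majority vote of linear classifiers that fits all but $3f$ shards can be found in $1+12(f\ln M+\gamma^{-2})$ rounds, in each of which every worker sends at most one example.*

## 6 Conclusion

We determined the worst-case cost of fitting a linear classifier to all but $g$ shards when $(1+\eta)f\le g\le(1-\eta)M$, up to a constant in the exponent and polynomial factors. The hard instances have very large, adversarially built shards, and our constants are small. They therefore do not conflict with the experiments of [12], where $M=100$. They do show that a general guarantee of fast training for Beta-IPM with the perceptron needs more than a margin on the clean shards. It remains open whether an ordinary IPM weight rule can attain the optimal exponent, and what the exponent becomes as $g/f\to1$.

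## A Appendix

### A.1 Proof of Theorems 1 and 2

We reduce from multiparty set disjointness.

**Lemma 6.** [2] *Let $P\ge2$ players hold sets $X_1,\dots,X_P\subseteq[L]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. A randomized blackboard protocol that distinguishes the two cases with error at most $1/3$ writes $\Omega(L/P^2)$ bits.*

For fixed $P$, shared randomness saves only $O(\ln L)$ bits [17], so the bound also holds in that model.

We first choose the parameters of the instance. Put $c_0=\eta^2/1800$ and $\rho=\eta/12$.

**Lemma 7.** *Under the assumptions of Theorem 1, there are positive integers $b,q,M'$ with $m:=bq\le M'\le M$, and a number $\delta\in[1/q,\,1-\eta/2]$, with the following properties. Assign one element of $[m]$ to each of the first $M'$ shards, in cyclic order. Then*

*(i) any $b$ elements are assigned to at most $f$ shards in total;*

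*(ii) after any $g$ shards are deleted, at least $(1-\delta)m$ distinct elements remain;*

*(iii) $q\sqrt b\le c_0/\gamma$;*

*(iv) $b\ln(1/\delta)=\Omega(\Lambda)$.*

*Proof (Lemma 7).* Let $\lambda_0=(2/c_0)^4$. Suppose first that $\lambda\ge\lambda_0$. Take

$$b=f,\qquad q=\lfloor c_0\sqrt\lambda\,g/f\rfloor,\qquad M'=m,\qquad \delta=g/m.$$

Then $m\le\lambda g\le M$ and $\delta\ge1/q$. Each element is assigned once, which gives (i) and (ii). Since $\sqrt\lambda\le\sqrt f/(g\gamma)$, (iii) holds. Finally, $\delta\le2/(c_0\sqrt\lambda)\le\lambda^{-1/4}\le1/2$, so $b\ln(1/\delta)\ge\Lambda/8$.

Now suppose that $\lambda<\lambda_0$. With $c_1=\min\{1/(3\lambda_0),c_0^2/36\}$, take

$$M'=\min\{M,2g\},\qquad q=\lceil2M'/f\rceil,\qquad b=\lfloor c_1\lambda f\rfloor,\qquad\delta=1-\eta/2.$$

We have $\lambda f\ge\Lambda\ge C$. For large $C$ this gives $b\ge c_1\Lambda/2\ge1$, and hence (iv). Also $2\le q\le3M'/f\le6g/f$ and $b\le f/3$, so $m\le M'$ and $\delta\ge1/q$.

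Each element is assigned at most $2M'/m$ times, so $b$ elements occupy at most $2M'/q\le f$ shards. This is (i). Since $g\le(1-\eta)M'$, at least $\eta M'$ of the first $M'$ shards survive a deletion. They carry at least $\eta m/2$ distinct elements, which is (ii). For (iii),

$$q\sqrt b\le\frac{6g}f\cdot\frac{\sqrt{c_1}\,f}{g\gamma}\le\frac{c_0}\gamma.\qquad\square$$

Set

$$L=\lfloor\delta^{-\rho b/2}\rfloor,\qquad s=\lceil48q/\eta^2\rceil.$$

By Lemma 7, $L=e^{\Omega(\Lambda)}$ and $\ln L\le b\ln q\le m$. Call $S\subseteq[m]$ *large* if $|S|\ge(1-\delta)m$. The next lemma is the usual random-coding argument for list recovery (see [8]), with the parameters that we need.

**Lemma 8.** *There are sets $J_1,\dots,J_L\subseteq[m]$ of size $b$ such that, for every large $S$, the list*

$$I(S)=\{\ell:\ |S\cap J_\ell|\le\rho b\}$$

*has at most $s$ members.*

*Proof (Lemma 8).* Split $[m]$ into $b$ blocks of size $q$. Form each $J_\ell$ by choosing one uniform element from each block, with all choices independent. Fix a large $S$, and let $\sigma_j$ be its density in block $j$. By the AM–GM inequality,

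$$\mathbb E\,\delta^{|S\cap J_\ell|}=\prod_{j=1}^b\big(1-(1-\delta)\sigma_j\big)\le\big(\delta(2-\delta)\big)^b.$$

With $x=1-\delta\in[\eta/2,1)$, we have

$$\frac{\ln(2-\delta)}{\ln(1/\delta)}\le\frac{x}{x+x^2/2}\le1-\frac x3\le1-2\rho.$$

Thus $\delta(2-\delta)\le\delta^{2\rho}$, and Markov's inequality gives $\Pr[\ell\in I(S)]\le\delta^{\rho b}$. By independence,

$$\Pr[|I(S)|\ge s]\le(L\delta^{\rho b})^s\le\delta^{\rho bs/2}\le e^{-\eta\rho bs/4}\le e^{-m}.$$

A union bound over at most $2^m$ sets $S$ completes the proof. □

**The instance.** Let $D$ be the smallest perfect square larger than $256s^2\ln L$. By Hoeffding's inequality and a union bound, there are unit vectors $\mathbf v_1,\dots,\mathbf v_L\in\{\pm D^{-1/2}\}^D$ with $|\mathbf v_\ell\cdot\mathbf v_{\ell'}|\le1/(8s)$ for $\ell\ne\ell'$. Add $m+2$ further coordinates, with basis vectors $\mathbf e_*,\mathbf e_0,\mathbf e_1,\dots,\mathbf e_m$. For $\ell\in[L]$ and large $S$, define

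$$\mathbf a_\ell=\frac{\mathbf e_0}{4s}-\mathbf v_\ell,\qquad \mathbf z_S=-\frac1m\sum_{j\in S}\mathbf e_j-\frac1s\sum_{\ell\in I(S)}\mathbf a_\ell.\tag{3}$$

These vectors have norm at most 3.

Divide the $M$ shards as evenly as possible among $P=\lceil2/\eta\rceil$ players. Since $M\ge\Lambda\ge C$, each player owns fewer than $\eta M$ shards. A shard owned by a player with input $X\subseteq[L]$ lists the following vectors in a fixed order, each divided by 3:

- the vector $\mathbf e_*$, in first position;
- the *probe* $\mathbf e_j$, if element $j$ is assigned to the shard;
- $\mathbf z_S$ for every large $S$;
- $\mathbf a_\ell$ for every $\ell\notin X$.

A shard has length at most $t=2^m+L+2$. By Lemma 7(iii), $m\le\gamma^{-2}$, and the dimension is $O(q^2m)=O(\gamma^{-3})$.

**Lemma 9.** *If the players' sets share an element, the shards form a one-flip $(f,\gamma)$-instance. If the sets are pairwise disjoint, no vector fits $M-g$ shards.*

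*Proof (Lemma 9).* Let $\ell$ be a shared element, so that no shard contains $\mathbf a_\ell$. Put

$$\tilde{\mathbf u}=\mathbf e_*+8s(\mathbf e_0+\mathbf v_\ell)+\sum_{j\in[m]\setminus J_\ell}\mathbf e_j-\frac{6q}\rho\sum_{j\in J_\ell}\mathbf e_j.$$

Then $\tilde{\mathbf u}\cdot\mathbf a_{\ell'}\in[1,3]$ for $\ell'\ne\ell$, and $\tilde{\mathbf u}\cdot\mathbf a_\ell=2-8s$. The first term of $\mathbf z_S$ in (3) contributes at least $-1+6|S\cap J_\ell|/(\rho b)$ to $\tilde{\mathbf u}\cdot\mathbf z_S$. There are two cases.

- If $\ell\notin I(S)$, the first term contributes at least $5$ and the second at least $-3$.
- If $\ell\in I(S)$, the first contributes at least $-1$ and the second at least $(8s-2-3(s-1))/s\ge5$.

So $\tilde{\mathbf u}$ has inner product at least 1 with every listed vector except the probes indexed by $J_\ell$. With those probes its inner product is at most $-1$, and by Lemma 7(i) they lie in at most $f$ shards. Moreover,

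$$\|\tilde{\mathbf u}\|^2\le1+128s^2+m+36q^2b/\rho^2\le\big(600\,q\sqrt b/\eta^2\big)^2\le(3\gamma)^{-2}.$$

Hence $\mathbf u=\tilde{\mathbf u}/\|\tilde{\mathbf u}\|$ has the required margin.

Now let the sets be pairwise disjoint, and suppose that $\mathbf w$ fits at least $M-g\ge\eta M$ shards. These include shards of two different players. Every $\mathbf a_\ell$ is held by at least one of the two, so $\mathbf w\cdot\mathbf a_\ell>0$ for all $\ell$. By Lemma 7(ii), the set $S=\{j\in[m]:\mathbf w\cdot\mathbf e_j>0\}$ is large. Then (3) gives $\mathbf w\cdot\mathbf z_S<0$. But every shard contains $\mathbf z_S/3$, a contradiction. □

*Proof (Theorem 1).* For (a), the players simulate the protocol and write their workers' messages on the blackboard. The master has no input, so each player can reproduce its messages. If the protocol exceeds its bit budget, they answer "disjoint".

Otherwise, each player announces with one bit whether the output is correct on all of its vectors $\mathbf a_\ell$. All other examples are public, so the set of fitted shards is now known. The players answer "intersecting" exactly when at least $M-g$ shards are fitted. By Lemma 9, this is correct with probability at least $2/3$. By Lemma 6, the protocol uses $\Omega(L/P^2)-P=e^{\Omega(\Lambda)}$ bits.

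For (b), a report consists of a count and a sum of at most $t$ examples. Every coordinate of an example is an integer multiple of $1/(12ms^2\sqrt D)$. A report therefore has an exact encoding with $O(m)$ bits per coordinate, whatever vector was broadcast. There are at most $P(m+1)$ distinct shards, and identical shards give identical reports. An epoch can thus be simulated with $O(m^2\gamma^{-3})=O(\gamma^{-7})$ bits. Part (b) follows from the same reduction, after decreasing $c$ and increasing $C$.

For the last claim, build the instance with $\lfloor M/2\rfloor$ shards, which changes $\Lambda$ by a factor of at most 3. Move each occurrence of a probe into a shard of its own, and let any remaining shards contain only $\mathbf e_*/3$. Each contaminated shard now consists of one example with its label reversed. A vector that fails to fit at most $g$ of the new shards fails to fit at most $g$ of the old ones, so the reduction still applies. □

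*Proof (Theorem 2).* Let $r=\lceil16Nt/\gamma^2\rceil$, and replace each shard by $r$ consecutive copies of itself. This does not change which vectors fit it. Since $\ln N\le c\Lambda\le c\gamma^{-2}$, a report takes $O(\gamma^{-2})$ bits per coordinate, and an epoch still takes $O(\gamma^{-7})$ bits. For small enough $c$, the reduction above therefore shows that the rule fails on some intersecting input. Fix that input. Its output $\mathbf w^{(\mathrm{avg},N)}$ fails to fit more than $g-f$ clean shards.

We claim that every clean worker ends every pass with a vector that fits its shard. A mistake raises the squared norm by at most 1, and a convex combination is no longer than its longest term. So every broadcast $\mathbf w$ has $\|\mathbf w\|\le\sqrt{Nrt}\le\gamma r/4$. If a clean worker made $r$ mistakes in one pass, its vector $\mathbf w'$ at that moment would satisfy

$$\gamma r-\|\mathbf w\|\le\mathbf u\cdot\mathbf w'\le\|\mathbf w'\|\le\|\mathbf w\|+\sqrt r.$$

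This is impossible, because $\sqrt r\le\gamma r/4$. Hence one of the $r$ copies is scanned without a mistake, which proves the claim.

Now extend every shard to length $100rt$. To a clean shard, append copies of one of its own examples, choosing one on which $\mathbf w^{(\mathrm{avg},N)}$ errs whenever possible. By the claim, these copies cause no updates. To a contaminated shard, append copies of $\mathbf e_*/3$. These cause no updates either, because that coordinate equals $1/3$ from the first example of the first epoch onwards.

All reports, and therefore all weights and the output, are unchanged. On each clean shard that the output does not fit, it now errs on at least 99% of the examples. □

### A.2 Proof of Theorem 3

The main step is to read off two properties of $\nu$ from the optimality conditions of (2). Write $p_i=p_i(\nu)$, and let

$$\mathbf c_i=\mathbb E_\nu\big[(\mathbf w_B-\bar{\mathbf w})\mathbf 1\{i\in B\}\big],\qquad H=e^{512\Lambda/\kappa^3}.$$

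**Lemma 10.** *In every epoch, $\nu(B)\le H\pi(B)$ for all $B$. Moreover, all but at most $g$ indices $i$ satisfy $p_i<\tau$ and $\|\mathbf c_i\|\le\kappa/8$.*

*Proof (Lemma 10).* Suppose that $\lambda=M/g$. Averaging over all sets of $g$ shards gives

$$\pi\{B\subseteq T\}\ge\binom gf\Big/\binom Mf\ge\Big(\frac g{eM}\Big)^f\ge(1+\lambda)^{-2f}\ge\frac1H.$$

For $i\notin T$, both $p_i$ and $\mathbf c_i$ vanish.

Otherwise $\nu$ is given by (2), where a minimizer exists by compactness. It has the same support as $\pi$, because $\psi$ is Lipschitz while $x\ln x$ has slope $-\infty$ at zero. The first-order condition is

$$\nu(B)\propto\pi(B)\exp\Big(-\sum_{i\in B}\psi'(p_i)\Big).$$

We have $0\le\psi'\le\psi'(0)$ and $\tau/\theta=256f/(\kappa^2\gamma^2(g+f)^2)\le256\lambda/\kappa^2$. Bernoulli's inequality then gives

$$\frac{\nu(B)}{\pi(B)}\le e^{f\psi'(0)}=(1+\tau/\theta)^{2f/\kappa}\le(1+\lambda)^{512f/\kappa^3}=H.$$

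Next, let $U=\{i:p_i<\tau\}$. For a function $h(B)$ with $\mathbb E_\nu h=0$, perturb $\nu$ to $(1+\epsilon h)\nu$. The penalties with $i\notin U$ are already at their maximum and cannot increase. The sum of the remaining terms of (2) is smooth near $\epsilon=0$, and so has a local minimum there with nonnegative second derivative. This means that

$$\sum_{i\in U}\frac{2}{\kappa(p_i+\theta)}\Big(\mathbb E_\nu\big[h\,\mathbf 1\{i\in B\}\big]\Big)^2\le\mathbb E_\nu h^2.\tag{4}$$

We use (4) twice. First take $h=\mathbf 1\{i\in B\}-p_i$ for some $i\in U$ with $p_i>0$, and keep only the $i$-th term. This gives $2p_i(1-p_i)\le\kappa(p_i+\theta)$. Since $1-p_i>\kappa$, it follows that $p_i\le\theta$ for every $i\in U$. So every coefficient in (4) is at least $1/(\kappa\theta)$.

Then let $h$ run over the coordinates of $\mathbf w_B-\bar{\mathbf w}$, and add the resulting inequalities:

$$\sum_{i\in U}\|\mathbf c_i\|^2\le\kappa\theta\,\mathbb E_\nu\|\mathbf w_B-\bar{\mathbf w}\|^2\le\frac{\kappa\theta}{\gamma^2}.$$

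At most $64\theta/(\kappa\gamma^2)=(g-f)/2$ indices in $U$ can therefore have $\|\mathbf c_i\|>\kappa/8$. Since $\sum_ip_i=f$, at most $f/\tau=(g+f)/2$ indices lie outside $U$. The total is at most $g$. □

*Proof (Theorem 3).* A stored vector $\mathbf x_i$ is an average of examples from shard $i$. A pass starting from $\mathbf w=4\bar{\mathbf w}$ satisfies $\|\mathbf w+\Delta_i\|^2\le\|\mathbf w\|^2+k_i$, so $2\mathbf w\cdot\Delta_i\le k_i$. Therefore

$$\|\mathbf x_i\|\le1,\qquad\bar{\mathbf w}\cdot\mathbf x_i\le\frac18,\qquad\mathbf u\cdot\mathbf x_i\ge\gamma\ \text{ if shard $i$ is clean}.\tag{5}$$

A set $B$ that contains all contaminated shards stays alive, because $\mathbf u/\gamma$ satisfies its constraints. The total budget is thus always at least 1. It starts at no more than $2M^f/\gamma^2$, and no individual budget ever increases.

Consider an epoch in which the algorithm does not stop. More than $g$ workers report mistakes, so one of them, say $i$, has both properties in Lemma 10. By (5),

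$$\mathbb E_\nu[\mathbf w_B\cdot\mathbf x_i\mid i\notin B]=\Big(\bar{\mathbf w}-\frac{\mathbf c_i}{1-p_i}\Big)\cdot\mathbf x_i\le\frac14.$$

Let $l_B=\max\{0,1-\mathbf w_B\cdot\mathbf x_i\}$. Jensen's inequality gives

$$\mathbb E_\nu\big[l_B^2\,\mathbf 1\{i\notin B\}\big]\ge\frac{9\kappa}{16}.\tag{6}$$

Take an alive $B$ with $i\notin B$, and suppose that it survives the epoch. Its new vector $\mathbf w_B'$ satisfies the old constraints, whose shortest solution is $\mathbf w_B$. It also satisfies $\mathbf w'_B\cdot\mathbf x_i\ge1$. Hence

$$\|\mathbf w_B'\|^2-\|\mathbf w_B\|^2\ge\|\mathbf w_B'-\mathbf w_B\|^2\ge l_B^2.$$

If $B$ does not survive, it loses its whole budget. Since $\phi_B\le2/\gamma^2$ and $l_B\le2/\gamma$, in either case it loses at least a fraction $\gamma^2l_B^2/4$ of its budget.

By (6) and $\pi\ge\nu/H$, the total budget falls by at least a fraction $9\kappa\gamma^2/(64H)\ge\kappa\gamma^2/(8H)$. This can happen at most $8H\kappa^{-1}\gamma^{-2}\ln(2M^f/\gamma^2)$ times. When the algorithm stops, its output fits at least $M-g$ shards. □

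The proof uses the stored vectors only through (5). To bound the number of bits, let each worker instead send one example on which $\bar{\mathbf w}$ errs, rounded towards zero with Euclidean error at most $\gamma/16$. Run the master with margin $\gamma/2$. Then (5) holds with $\gamma/2$ in place of $\gamma$, the exponent $\Lambda$ grows by a factor of at most 4, and each message takes $O(d\ln(2d/\gamma))$ bits.

### A.3 Proof of Corollary 4 and Proposition 5

*Proof (Corollary 4).* In (i), $\lambda=\Theta(\min\{1,1/(M\gamma^2)\})$, so $\Lambda=\Theta(\min\{M,\gamma^{-2}\})$. Theorems 1 and 3 apply, and the lower bound is trivial when $\Lambda<C$.

In (ii), let $K=f^2/(g\gamma)^2$. If $K=O(\ln(1/\gamma))$, then $g\ge2f$ for small $\gamma$, and $\Lambda\le K$. Theorem 3 gives a polynomial bound.

Otherwise $K/\ln(1/\gamma)\to\infty$ along a subsequence. There $M/g\ge\sqrt K\to\infty$, and

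$$\Lambda\ge\min\big\{f\ln(1+\sqrt K),\ f\ln(1+K/f)\big\}.$$

Both terms increase with $f$, and $f\ge\ln(1/\gamma)$. Hence $\Lambda/\ln(1/\gamma)\to\infty$, and Theorem 1(b) gives a superpolynomial bound on one-flip instances. □

*Proof (Proposition 5).* For each $B\subseteq[M]$ of size $f$, keep a perceptron that starts at zero with weight 1. The vote errs on an example if the perceptrons that err on it carry at least half of the weight. In each round, every worker on whose shard the vote errs sends one such example. Stop if at most $3f$ workers do so.

Otherwise, some reporting shard $i$ belongs to sets $B$ that carry less than a third of the weight, because these fractions sum to $f$ over all shards. So perceptrons with $i\notin B$ that err on its example carry at least a sixth of the weight. Update all of them on that example and halve their weights. The master only needs to broadcast $i$ and the example.

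The total weight starts at no more than $M^f$ and is multiplied by at most $11/12$ in each such round. A set containing all contaminated shards is updated at most $\gamma^{-2}$ times, so its weight stays at least $2^{-\gamma^{-2}}$. Comparing the two bounds gives the result. □
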